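\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\allowdisplaybreaks[4]

\title{Operator compressions without self-adjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An arbitrary operator $T$ on a real or complex Hilbert space of
dimension $n$ is compressed to a uniformly random subspace of
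dimension $k<n$. However unstable the eigenvalues of the compression
may be, their distribution is typically within
$C\norm{T}\sqrt{\log(k+1)/n}$ of its mean in the
Kantorovich--Rubinstein distance. This is sharp up to the logarithm
for fixed $k$ and large $n$. For a compactly supported $C^2$ test
function $f$, the typical error is at most
$C\norm{\Delta f}_1\log(k+1)/k$, independently of $T$ and $n$. Both
results come from a comparison between the moments of the determinant
of a compression, with constants polynomial in $k$. The corresponding
statements for principal submatrices are false.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $\K$ be $\R$ or $\C$, and let $E$ be a $k$-dimensional subspace of
$\K^n$. If the columns of $U$ form an orthonormal basis of $E$, then
the \emph{compression} $T_E$ of an operator $T$ has matrix $U^*TU$.
This makes sense for every complex $n\times n$ matrix $T$, even when
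$\K=\R$, and below an \emph{operator} means any such matrix. The
spectral distribution of $T_E$ is the probability measure
\[
\mu_E=\frac1k\sum_{i=1}^k\delta_{\lambda_i(T_E)}
\]
on $\C$, where eigenvalues are repeated according to algebraic
multiplicity.

E.\ Meckes and M.\ Meckes \cite{MM} proved that for self-adjoint $T$,
most subspaces $E$ give nearly the same measure $\mu_E$. Their
argument rests on the Lipschitz continuity of $E\mapsto\mu_E$. That
property is lost without self-adjointness, since even a unitary
operator can have a Jordan block as a compression. This note asks
whether the conclusion survives, and shows that it does for every
operator. The quantities $d_1$, $\rho$ and $\sigma_k$ are defined
after the statement.

\begin{thm}\label{T:main}
Let $T$ be any non-scalar operator, let $1\le k<n$, and put
$\ell=1+\min\{k,n-k\}$. Let $E$ be uniformly distributed among the
$k$-dimensional subspaces of $\K^n$, and write $\mu=\E\mu_E$. Then
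\begin{equation}\label{E:mean}
\E d_1(\mu_E,\mu)\le c_1\min\left\{\rho(T)\sqrt{\frac{\log\ell}{n}},\
\frac{\sigma_k(T)\log(k+1)}{\sqrt{kn}}\right\},
\end{equation}
and for all $t>0$,
\begin{equation}\label{E:tail}
\Prob\left[d_1(\mu_E,\mu)\ge c_1\rho(T)\sqrt{\frac{\log\ell}{n}}+t\right]
\le c_2\exp\left[-c_3\frac{nt^2}{\rho(T)^2}\right].
\end{equation}
The constants $c_1,c_2,c_3>0$ are absolute.
\end{thm}

The Kantorovich--Rubinstein distance $d_1(\mu,\nu)$ is the supremum of
$\int f\,d\mu-\int f\,d\nu$ over $1$-Lipschitz functions $f:\C\to\R$.
As in \cite{MM}, but now with complex scalars,
\[
\rho(T)=\min_{\lambda\in\C}\norm{T-\lambda I},\qquad
\sigma_k(T)=\min_{\lambda\in\C}\Big(\sum_{i=1}^k s_i(T-\lambda I)^2\Big)^{1/2},
\]
where $s_1\ge\dotsb\ge s_n$ are the singular values.

For smooth test functions there is a finer estimate, in which $T$ does
not appear at all. It also allows subspaces which are far from
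uniformly distributed.

\begin{thm}\label{T:smooth}
Let $T$ be any operator, and let $k,\ell,E,\mu$ be as above. For every
compactly supported $C^2$ function $f:\C\to\R$ and all $t>0$,
\begin{equation}\label{E:smooth}
\Prob\left[\abs{\int f\,d\mu_E-\int f\,d\mu}>
\frac{\norm{\Delta f}_1}{k}\,(c_4\log\ell+t)\right]\le e^{-c_5t},
\end{equation}
where $c_4,c_5>0$ are absolute constants. For any fixed
$S\in GL_n(\K)$, the same inequality holds with $\mu_{SE}$ and
$\E\mu_{SE}$ in place of $\mu_E$ and $\mu$.
\end{thm}

Since $\norm{\Delta f}_1=\int_\C\abs{\Delta f}$ is unchanged by
dilations, \eqref{E:smooth} controls smoothed eigenvalue counts to
within $O(\log\ell)$ at every location and on every scale. Both
theorems are deduced from the following inequality of Khinchin type.

\begin{thm}\label{T:det}
Let $k,\ell,E$ be as above, and let $A$ be any operator for which
$\det A_E$ is not identically zero. For every $s>-\frac12$,
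\[
\E\abs{\det A_E}^s\le\ell^{C_s}\big(\E\abs{\det A_E}^2\big)^{s/2},
\]
where $C_s$ depends only on $s$.
\end{thm}

For a general polynomial of degree $2k$, the constant in such an
inequality is exponential in $k$. The improvement comes from the
antisymmetry of the determinant, and no estimate on small singular
values is needed. Section \ref{S:discussion} compares these results
with earlier work and shows that the term $\log\ell$ in
\eqref{E:smooth} is of the right order. Whether the logarithms in
Theorem \ref{T:main} are necessary is left open.

\section{Proof of Theorem \ref{T:det}}\label{S:det}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The
values of $c$, $C$ and $C_s$ may change from line to line.

Put $\beta=\dim_\R\K$ and identify $\K^n$ with $\R^{\beta n}$. Let
$g_1,\dotsc,g_r$ be independent standard Gaussian vectors in this
space, and let $G$ be the $n\times r$ matrix over $\K$ with these
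columns. Polynomials, degrees and gradients always refer to the real
coordinates of $G$. Denote by $\mathcal{P}_r$ the space of polynomials
\begin{equation}\label{E:class}
p(G)=\inprod{M(g_1\wedge\dotsb\wedge g_r)}{g_1\wedge\dotsb\wedge g_r},
\end{equation}
where $M$ is any linear map on $\Lambda^r\C^n$. The choice
$M=\Lambda^rA$ gives $p(G)=\det(G^*AG)$.

Every $p\in\mathcal{P}_r$ is symmetric in the columns of $G$. It has
degree at most $2$ in each row, because a minor is an affine function
of each row. Fixing one column produces an element of
$\mathcal{P}_{r-1}$. The real and imaginary parts of $p$ belong to
$\mathcal{P}_r$, and if $p$ is real-valued then $M$ may be taken
self-adjoint with entries in $\K$.

The plan is to reveal the columns one at a time and follow the
conditional expectation of $\abs{p}^2$. We will see that when $r$
columns remain, the next one changes this expectation by a factor of
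variance $O(1/r)$.

For a polynomial $q$ in independent standard normal variables, let
$q^{(d)}$ be the part of total degree $d$ in its Hermite expansion.
These parts are orthogonal, and
\begin{equation}\label{E:Hermite}
\nabla(q^{(d)})=(\nabla q)^{(d-1)},\qquad
\E\|\nabla q^{(d)}\|^2=d\,\E|q^{(d)}|^2.
\end{equation}
Let $\nabla_i$ denote the gradient with respect to the $i$th row of
$G$. If $q$ has degree at most $j$ in that row, then so does each
$q^{(d)}$, and conditioning on the other rows gives
\begin{equation}\label{E:row}
\E\norm{\nabla_iq}^2\le j\,\E\abs{q}^2.
\end{equation}

Let $p\in\mathcal{P}_r$ be real-valued, with $M$ self-adjoint over
$\K$. Put $\eta=g_2\wedge\dotsb\wedge g_r$, and define a random
self-adjoint matrix $B$ over $\K$ by
\[
\inprod{Bv}{w}=\inprod{M(v\wedge\eta)}{w\wedge\eta}.
\]
Then $B$ is independent of $g_1$, and $p=\inprod{Bg_1}{g_1}$.

\begin{lemma}\label{L:B}
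For every unit vector $v\in\K^n$ and every self-adjoint matrix $X$
over $\K$,
\[
\E\norm{Bv}^2\le\frac1r\,\E p^2,\qquad
\E(\tr XB)^2\le\frac2r\norm{X}_{HS}^2\,\E p^2.
\]
\end{lemma}

\begin{proof}
An orthonormal change of basis in $\K^n$ preserves $\mathcal{P}_r$ and
the law of $G$. So we may assume in the first inequality that $v=e_i$
is a standard basis vector, and in the second that $X$ is diagonal.

The gradient of $p$ with respect to $g_1$ is $2Bg_1$. By symmetry in
the columns and \eqref{E:row},
\[
4\beta r\,\E\norm{Be_i}^2=r\,\E\abs{2(Bg_1)_i}^2
=\E\norm{\nabla_ip}^2\le2\,\E p^2,
\]
which proves the first inequality.

Now put $b_{ai}=\re\inprod{Be_a}{e_i}$. Since $e_i\wedge\eta$ does not
depend on the $i$th row, $b_{ai}$ has degree at most $1$ in that row.
We claim that
\begin{equation}\label{E:exchange}
\nabla_ab_{ii}=-2\nabla_ib_{ai}\qquad\text{for all }a,i.
\end{equation}
Fix $2\le l\le r$ and $\zeta\in\K$, and let $\eta_a$ be obtained from
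$\eta$ by replacing $g_l$ with $\zeta e_a$. When $g_l$ moves in the
direction $\zeta e_a$, the derivative of $b_{ii}$ is
$2\re\inprod{M(e_i\wedge\eta_a)}{e_i\wedge\eta}$. When $g_l$ moves in
the direction $\zeta e_i$, the derivative of $b_{ai}$ is
\[
\re\inprod{M(e_a\wedge\eta_i)}{e_i\wedge\eta}
+\re\inprod{M(e_a\wedge\eta)}{e_i\wedge\eta_i}.
\]
Since $e_a\wedge\eta_i=-e_i\wedge\eta_a$ and $e_i\wedge\eta_i=0$, the
claim follows.

By \eqref{E:Hermite}, the identity \eqref{E:exchange} holds in each
Hermite degree separately. With \eqref{E:row}, this gives for $d\ge0$
\[
d\sum_i\E\big(b_{ii}^{(d)}\big)^2
=\sum_{a,i}\E\big\|\nabla_ab_{ii}^{(d)}\big\|^2
=4\sum_{a,i}\E\big\|\nabla_ib_{ai}^{(d)}\big\|^2
\le4\,\E\big\|B^{(d)}\big\|_{HS}^2,
\]
where $B^{(d)}$ is defined entrywise. Adding twice the trivial bound
$\sum_i\E(b_{ii}^{(d)})^2\le\E\|B^{(d)}\|_{HS}^2$, we obtain
\[
(d+2)\sum_i\E\big(b_{ii}^{(d)}\big)^2\le6\,\E\big\|B^{(d)}\big\|_{HS}^2.
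\]
On the other hand, the gradient of $p^{(d+2)}$ with respect to $g_1$
is $2B^{(d)}g_1$. Symmetry in the columns and \eqref{E:Hermite}
therefore yield
\[
4\beta r\,\E\big\|B^{(d)}\big\|_{HS}^2=(d+2)\,\E\big(p^{(d+2)}\big)^2.
\]
The factors $d+2$ cancel, and summing over $d$ gives
$\sum_i\E b_{ii}^2\le\frac2r\E p^2$. For diagonal $X$, the second
inequality now follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{L:variance}
If $p\in\mathcal{P}_r$ and $Q=\E\big[\abs{p}^2\,\big|\,g_1\big]$, then
$\Var Q\lesssim\frac1r(\E Q)^2$.
\end{lemma}

\begin{proof}
Since $\abs{p}^2$ is the sum of the squares of the real and imaginary
parts, and standard deviation is subadditive, we may assume that $p$
is real-valued and $\E p^2=1$. Regard $B$ as a symmetric operator on
$\R^{\beta n}$. This affects Lemma \ref{L:B} only by constant factors,
and
\[
\E(\tr B)^2+2\,\E\tr B^2=\E p^2=1.
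\]
For fixed real symmetric matrices $B,B'$ and a standard Gaussian
vector $g$, Wick's formula gives
\[
\Cov\big(\inprod{Bg}{g}^2,\inprod{B'g}{g}^2\big)
=8\tr(KK')+16\tr(BB'BB')+8(\tr BB')^2,
\]
where $K=(\tr B)B+2B^2$ and $K'$ is defined likewise. If $B'$ is an
independent copy of our random matrix $B$, then the left side has
expectation $\Var Q$. Since $\tr(BB'BB')\le\tr(B^2B'^2)$,
\[
\Var Q\lesssim\norm{\E B^2}_{HS}^2+\norm{\E(\tr B)B}_{HS}^2
+\E(\tr BB')^2.
\]
Lemma \ref{L:B} bounds each of these terms by $C/r$. The first is at
most $\norm{\E B^2}\tr\E B^2$. For the second, the matrix
$X=\E(\tr B)B$ satisfies
\[
\norm{X}_{HS}^2=\E[\tr B\,\tr XB]\lesssim r^{-1/2}\norm{X}_{HS}.
\]
For the third, condition on $B'$ and take $X=B'$.
\end{proof}

To pass from the variance to other moments we use two standard facts.
The first is a consequence of hypercontractivity
\cite[Chapter 5]{Janson}, and the second is due to Carbery and Wright
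\cite[Theorem 8]{CW}.

\begin{thm}\label{T:CW}
Let $q\ne0$ be a real polynomial of degree at most $4$ in any number
of independent standard normal variables. Then
$(\E\abs{q}^u)^{1/u}\le C_u\E\abs{q}$ for $1\le u<\infty$, and
$\Prob\big[\abs{q}\le\eps\,\E\abs{q}\big]\lesssim\eps^{1/4}$ for
$\eps>0$.
\end{thm}

Suppose that $Q\ge0$ is such a polynomial with $\E Q=1$, and let
$\theta>-\frac14$. Then
\begin{equation}\label{E:step}
\E Q^\theta\le1+C_\theta\Var Q.
\end{equation}
Indeed, for $x>0$,
\[
x^\theta\le1+\theta(x-1)+C_\theta(x-1)^2(1+x^\theta),
\]
by Taylor's theorem if $\abs{x-1}\le\frac12$ and trivially otherwise.
Choose $u>1$ with $u\theta>-\frac14$, and let $u'$ be the conjugate
exponent. Theorem \ref{T:CW} gives $\E(1+Q^\theta)^u\le C_\theta$ and
$(\E\abs{Q-1}^{2u'})^{1/u'}\le C_\theta\Var Q$. So \eqref{E:step}
follows from H\"older's inequality.

Now let $p\in\mathcal{P}_k$ be nonzero, and set
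\[
Z_j=\E\big[\abs{p}^2\,\big|\,g_1,\dotsc,g_j\big],\qquad0\le j\le k.
\]
Each $Z_j$ is a nonzero, nonnegative polynomial, and so is almost
surely positive. Given $g_1,\dotsc,g_{j-1}$, the function $p$ belongs
to $\mathcal{P}_{k-j+1}$, and $Z_j/Z_{j-1}$ is a polynomial in $g_j$
of degree at most $4$ and mean $1$. By Lemma \ref{L:variance} and
\eqref{E:step},
\[
\E\big[(Z_j/Z_{j-1})^{s/2}\,\big|\,g_1,\dotsc,g_{j-1}\big]
\le1+\frac{C_s}{k-j+1}.
\]
Applying this for $j=k,k-1,\dotsc,1$ gives
\begin{equation}\label{E:Gaussian}
\E\abs{p}^s\le(k+1)^{C_s}\big(\E\abs{p}^2\big)^{s/2}.
\end{equation}

It remains to return to subspaces. For $0\le s\le2$ the theorem is
Jensen's inequality, so let $s$ lie outside this interval. The range
$E$ of $G$ is uniformly distributed and independent of $W=\det(G^*G)$,
and $\det(G^*AG)=W\det A_E$. Since $x\mapsto x^{s/2}$ is convex,
$\E W^s\ge(\E W^2)^{s/2}$. Thus \eqref{E:Gaussian} proves the theorem
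with $k+1$ in place of $\ell$.

If $A$ is invertible, Jacobi's identity
\begin{equation}\label{E:Jacobi}
\det A_E=\det A\cdot\det\big((A^{-1})_{E^\perp}\big)
\end{equation}
gives the same bound with $n-k+1$. For singular $A$, apply this bound
to $A-zI$, let $z\to0$, and use Fatou's lemma. \qed

\section{Proofs of Theorems \ref{T:main} and \ref{T:smooth}}
\label{S:proof}

We begin with Theorem \ref{T:smooth}. Put $A(z)=S^*(T-zI)S$, so that
\[
\det(T_{SE}-zI)=\frac{\det A(z)_E}{\det(S^*S)_E}.
\]
For any one subspace $E$, this vanishes for only finitely many $z$.
Hence Theorem \ref{T:det} applies to $A(z)$ for all $z$ outside a
finite set. Taking $s=\pm\frac14$ shows that
\[
\xi(z)=\log\abs{\det A(z)_E}-\tfrac12\log\E\abs{\det A(z)_E}^2
\]
satisfies $\E e^{\abs{\xi(z)}/4}\le\ell^C$. By Jensen's inequality,
the same is true of $Y(z)=\xi(z)-\E\xi(z)$, with a larger $C$. A
second use of Jensen's inequality gives, for every probability density
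$w$ on $\C$,
\begin{equation}\label{E:Y}
\E\exp\left[\frac14\int_\C\abs{Y}w\right]\le\ell^C.
\end{equation}

Write $X_f=\int f\,d\mu_{SE}-\E\int f\,d\mu_{SE}$. Since
$\Delta\log\abs{z}=2\pi\delta_0$ and $\int\Delta f=0$, for compactly
supported $f\in C^2$ we have
\begin{equation}\label{E:Green}
X_f=\frac1{2\pi k}\int_\C Y\Delta f.
\end{equation}
Fubini's theorem applies here because $\log\abs{\det A(z)_E}$ is
locally integrable in $z$, uniformly in $E$. Theorem \ref{T:smooth}
follows from \eqref{E:Green}, Markov's inequality, and \eqref{E:Y}
with $w=\abs{\Delta f}/\norm{\Delta f}_1$. \qed

\medskip

We turn to Theorem \ref{T:main}. Take $S=I$, and abbreviate
$\rho=\rho(T)$ and $\sigma_k=\sigma_k(T)$. After subtracting a scalar
we may assume that $\tr T=0$, in which case
\[
\norm{T}\le2\rho,\qquad\norm{T}_{HS}^2\le\frac nk\sigma_k^2.
\]
We may also assume $n\ge3$, since $d_1(\mu_E,\mu)\le4\rho\le4\sigma_k$.

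Let $Y_R$ be the average of $\abs{Y}$ over the disc $\abs{z}\le3R$. By
\eqref{E:Y}, for all $R,u>0$,
\begin{equation}\label{E:YR}
\Prob\big[Y_R\ge C\log\ell+u^2\big]\le e^{-u^2/4},\qquad
\E Y_R\lesssim\log\ell.
\end{equation}

\begin{lemma}\label{L:smoothing}
Let $h$ be $1$-Lipschitz and supported in $\{\abs{z}\le2R\}$, let
$0<\eps\le R$, and let $\Omega$ be the closed $\eps$-neighborhood of
the support of $h$. Then
\[
\abs{X_h}\lesssim\eps\,(\mu_E+\mu)(\Omega)+\frac{R^2Y_R}{k\eps}.
\]
\end{lemma}

\begin{proof}
Fix a smooth probability density $\varphi$ supported in the unit disc,
and let $h_\eps$ be the convolution of $h$ with
$\eps^{-2}\varphi(\cdot/\eps)$. Then
$\abs{h-h_\eps}\le\eps\mathbf{1}_\Omega$ and
$\abs{\Delta h_\eps}\lesssim\eps^{-1}\mathbf{1}_\Omega$. Apply
\eqref{E:Green} to $h_\eps$.
\end{proof}

From now on $f$ is $1$-Lipschitz with $f(0)=0$. The supremum of $X_f$
over such functions is $d_1(\mu_E,\mu)$. Let
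$\chi_R(z)=\min\{1,(2-\abs{z}/R)_+\}$. Then $f\chi_R$ is $3$-Lipschitz
and supported in $\{\abs{z}\le2R\}$, and
\begin{equation}\label{E:cutoff}
\abs{f-f\chi_R}\le\abs{z}\mathbf{1}_{\{\abs{z}>R\}}.
\end{equation}

To locate the spectrum we use the concentration inequality of Gromov
and Milman \cite{GM}; see also \cite[Chapter 5]{Meckes}. It says that
a function $F$ on $SO(n)$ or $SU(n)$ which is $1$-Lipschitz for the
Hilbert--Schmidt distance satisfies
$\Prob[\abs{F-\E F}\ge t]\lesssim e^{-cnt^2}$ under Haar measure.

Let $U$ consist of the first $k$ columns of a Haar element of the
appropriate group. For unit vectors $x,y\in\C^k$, the function
$\inprod{TUx}{Uy}$ is $4\rho$-Lipschitz, and it has mean zero because
$\tr T=0$. The unit sphere of $\C^k$ has a $\frac14$-net with at most
$9^{2k}$ points, and $\norm{T_E}$ is at most twice the maximum of
$\abs{\inprod{TUx}{Uy}}$ over pairs from this net. Therefore
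\[
\Prob[\norm{T_E}>t]\lesssim9^{4k}e^{-cnt^2/\rho^2}.
\]
Let $R=C_0\rho\sqrt{k/n}$, with $C_0$ a large absolute constant. Then
$N=\norm{T_E}\mathbf{1}_{\{\norm{T_E}>R\}}$ satisfies
\begin{equation}\label{E:N}
\Prob[N>t]\lesssim e^{-cnt^2/\rho^2}\quad\text{for all }t>0,
\qquad\E N\lesssim\frac\rho{\sqrt n}.
\end{equation}
By \eqref{E:cutoff} and Lemma \ref{L:smoothing}, for $0<\eps\le R$,
\[
\abs{X_f}\lesssim N+\E N+\eps+\frac{R^2Y_R}{k\eps}.
\]
This remains true for $\eps>R$, since $\abs{f\chi_R}\le2R$. Optimizing
in $\eps$ and taking the supremum over $f$ yields
\[
d_1(\mu_E,\mu)\lesssim N+\frac\rho{\sqrt n}\big(1+\sqrt{Y_R}\big).
\]
Together with \eqref{E:YR} and \eqref{E:N}, this proves \eqref{E:tail}
and the first bound in \eqref{E:mean}.

For the second bound, the operator norm is replaced by a second
moment. Let $u_1,\dotsc,u_k$ be the columns of $U$. For $a\ne b$,
conditioning on $u_a$ gives
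\[
\E\abs{\inprod{Tu_a}{u_b}}^2\le\frac{\E\norm{Tu_a}^2}{n-1}
\le\frac{2\norm{T}_{HS}^2}{n^2}.
\]
Since $\tr T=0$, the diagonal terms
$\E\abs{\inprod{Tu_a}{u_a}}^2=\E\abs{\inprod{Tg_1}{g_1}}^2/\E\norm{g_1}^4$
are also at most $2\norm{T}_{HS}^2/n^2$. By Schur's inequality,
\begin{equation}\label{E:moment}
\int\abs{z}^2\,d\mu\le\frac1k\,\E\norm{T_E}_{HS}^2
\le\frac{2\sigma_k^2}{n}.
\end{equation}

Set $R_j=2^j\sigma_k/\sqrt n$ and
$\delta=\log(k+1)/(4\sqrt k)\le\frac14$. Let $J\ge0$ be the largest
integer with $2^J\delta\le\frac14$, so that $J+1\lesssim\log(k+1)$.
Decompose
\[
f=f\chi_{R_0}+\sum_{j=1}^Jf(\chi_{R_j}-\chi_{R_{j-1}})+f(1-\chi_{R_J}).
\]
By \eqref{E:cutoff}, the last term is bounded in absolute value by
$\abs{z}^2/R_J\le8\delta\abs{z}^2/R_0$. The terms with indices
$0\le j\le J$ are $6$-Lipschitz. Apply Lemma \ref{L:smoothing} to each
of them, with radius $R_j$ and
\[
\eps_j=\frac{\delta R_j^2}{R_0}\le\frac{R_j}4.
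\]
For $j\ge1$ the resulting set $\Omega_j$ lies in
$\{\abs{z}\ge R_j/4\}$, so that
$\sum_{j\ge1}\eps_j\mathbf{1}_{\Omega_j}(z)\lesssim\delta\abs{z}^2/R_0$.
It follows that
\[
d_1(\mu_E,\mu)\lesssim\delta R_0
+\frac\delta{R_0}\int\abs{z}^2\,d(\mu_E+\mu)
+\frac{R_0}{k\delta}\sum_{j=0}^JY_{R_j}.
\]
By \eqref{E:YR} and \eqref{E:moment}, the right side has expectation
at most a constant times
\[
\delta R_0+\frac{R_0\log^2(k+1)}{k\delta}
\lesssim\frac{\sigma_k\log(k+1)}{\sqrt{kn}}.
\]
This completes the proof. \qed

\section{Discussion}\label{S:discussion}

For self-adjoint $T$, the bound on $\E d_1(\mu_E,\mu)$ in \cite{MM} is
of order $\sigma_k^{4/7}\rho^{3/7}(kn)^{-2/7}$. Since
$\sigma_k\le\sqrt k\rho$, the second bound in \eqref{E:mean} is at
most $Cn^{-3/14}\log(k+1)$ times this, so the estimate of \cite{MM}
for the mean holds for all operators. The exponent in \eqref{E:tail}
is the one in \cite{MM} with $\sigma_k$ replaced by $\sqrt k\rho$. For
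self-adjoint contractions, the same authors \cite{MM2} later obtained
the rate $(kn)^{-1/3}$ with a smaller tail. When $k$ is large, that is
stronger than what Theorem \ref{T:main} gives in this special case.

In the plane, accuracy is limited by the number of eigenvalues. Let
$\K=\C$, let $n$ be even, and take
$T=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$, so that
$\rho=1$. Fix $k$ and let $n\to\infty$. Writing $U=G(G^*G)^{-1/2}$,
the central limit theorem shows that $\sqrt{2n}\,T_E$ converges in
distribution, with bounded second moments, to a $k\times k$ complex
Ginibre matrix with entries of variance $1$. The mean spectral
distribution of that matrix has density at most $1/(\pi k)$
\cite{Ginibre}. It therefore gives mass at most $\frac14$ to any union
of $k$ discs of radius $\frac12$. Hence
\[
\sqrt{2n}\,d_1(\mu_E,\mu)\ge\tfrac38-o(1)
\]
for every $E$. In this regime both bounds in \eqref{E:mean} are sharp
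apart from their logarithms.

The closest earlier concentration result without self-adjointness is
due to E.\ Meckes and Stewart \cite{MS}, who treated the case where
$T$ is itself a Haar unitary matrix. Using the explicit joint density
of the eigenvalues, they obtained the rate $\sqrt{\log k/k}$ in the
bounded-Lipschitz distance for $k$ proportional to $n$. Theorem
\ref{T:main} gives that rate for each fixed contraction, around its
own mean. For general $T$ and $\K=\C$, Shah \cite{Shah} estimated the
least singular value of $T_E-zI$ and, under mild hypotheses, the area
of the pseudospectrum of $T_E$.

Estimates of the form \eqref{E:smooth}, with $n^\eps$ in place of
$\log\ell$, are known as local laws for matrices with independent
entries \cite{BYY} and for bi-unitarily invariant matrices \cite{BES}.
Those results also identify the limiting measure, as does the recent
work \cite{CKMYZ} on arbitrary polynomials in GUE matrices. No such
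identification is attempted here. On the other hand, \eqref{E:smooth}
requires no bound on $\norm{T}$ or on the condition number of $S$, and
no relation between $k$ and $n$. For example, if $T\in GL_n(\K)$ and
$S=T^j$, it applies to the Ritz values produced by $j$ steps of
subspace iteration from a Gaussian start, uniformly in $j$.

Several ideas in the proof have precedents. The use of the logarithmic
potential goes back to Girko \cite{Girko}, and revealing one row or
column at a time is standard for random determinants; see \cite{NV}.
Comparing such a logarithm with the logarithm of a second moment was
proposed by Fyodorov \cite{Fyodorov}. Han and Song \cite{HS} recently
carried out this comparison for $n\times n$ matrices with independent
entries and a variance profile, with error $o(n)$, by way of a fourth
moment estimate. The two inequalities in Lemma \ref{L:B} are modeled
on the Pauli exclusion principle and on Yang's bound for pairs of
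fermions \cite{Yang}.

The theorem of \cite{MM} was motivated by a result of Chatterjee and
Ledoux \cite{CL} on Hermitian matrices, in which $E$ is a random
coordinate subspace. The two settings part ways as soon as $T$ is
merely normal. Let $P$ be the cyclic shift on $\C^{n/2}$, let
$T=P\oplus2P$, and let $k=n-1$. Deleting a coordinate makes one of the
two blocks nilpotent and leaves the other unchanged. Thus
$\int\abs{z}\,d\mu_E$ equals $\frac n{n-1}$ or $\frac n{2(n-1)}$, with
equal probabilities. With $\mu$ the average over coordinate
hyperplanes, $d_1(\mu_E,\mu)\ge\frac14$ for every one of them. A fixed
smooth function which separates the two circles shows that
\eqref{E:smooth} fails as well.

Finally, the logarithm in Theorem \ref{T:smooth} is needed even for
one fixed test function. Let $f$ be smooth, radial, compactly
supported, and equal to $\log\abs{z}$ near the unit circle.

\begin{prop}\label{P:example}
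For each $m\ge1$ there is a sequence of operators on spaces $\C^n$,
with $k=n-m\ge m$, along which $k\int f\,d\mu_E$ converges in
distribution to
\[
\Xi_m=\log\abs{\frac{\det V_1\det V_2}{\det V_3\det V_4}},
\]
where $V_1,\dotsc,V_4$ are independent $m\times m$ complex Ginibre
matrices.
\end{prop}

\begin{proof}
Let $N_L$ be the nilpotent Jordan block of size $L\ge2$. For $x>0$,
let $T$ be the direct sum of $m$ copies of
\[
D=xN_L\oplus\begin{pmatrix}x&x^{L+1}\\0&x\end{pmatrix}.
\]
For $z\ne0$, as $x\to\infty$,
\[
x^{1-L}(D-zI)^{-1}\to-\big(z^{-L}e_1e_L^*\oplus e_1e_2^*\big),
\qquad x^{-2}\det(D-zI)\to(-z)^L.
\]
Let $E^\perp$ be the range of an $n\times m$ complex Gaussian matrix
$V$. By \eqref{E:Jacobi},
\[
\det(V^*V)\det(T_E-zI)=\det(T-zI)\det\big(V^*(T-zI)^{-1}V\big).
\]
So after multiplication by a factor independent of $z$, the
characteristic polynomial of $T_E$ converges to
\[
\det\big(V_1^*V_2+z^LV_3^*V_4\big),
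\]
where the $V_i$ are formed from four disjoint sets of $m$ rows of $V$.
The zeros of this limit are the $L$th roots of the eigenvalues
$w_1,\dotsc,w_m$ of $-(V_3^*V_4)^{-1}V_1^*V_2$. By Hurwitz's theorem,
almost surely
\[
k\int f\,d\mu_E\to L\sum_{j=1}^mf\big(\abs{w_j}^{1/L}\big).
\]
For fixed nonzero $w_j$ and all large $L$, the right side equals
$\sum_j\log\abs{w_j}=\Xi_m$. A diagonal choice of $x$ and $L$ gives
the required sequence.
\end{proof}

Here $\ell=m+1$. Up to scaling, $\abs{\det V_i}^2$ is a product of
independent gamma variables with parameters $1,\dotsc,m$. Since
$(\log\Gamma)''(y)\ge1/y$, we have $\Var\Xi_m\ge\log\ell$ and, for
$0<s\le1$,
\[
\E e^{\pm s\Xi_m}=\prod_{j=1}^m
\left(\frac{\Gamma(j+\frac s2)\Gamma(j-\frac s2)}{\Gamma(j)^2}\right)^2
\ge\left(\frac\ell2\right)^{s^2/2}.
\]
Suppose that \eqref{E:smooth} held with some $a(\ell)\ge0$ in place of
$c_4\log\ell$. For a small fixed $s>0$, it would give
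\[
\E e^{skX_f}\,\E e^{-skX_f}\le4e^{2s\norm{\Delta f}_1a(\ell)}.
\]
The left side does not depend on the centering, so Fatou's lemma
forces $a(\ell)\ge c\log\ell-C$. Thus \eqref{E:smooth} is optimal up
to the values of its constants. Consequently the power of $\ell$ in
Theorem \ref{T:det} cannot be replaced by $\ell^{o(1)}$ when
$s=-\frac14$.

These arguments do not determine the largest possible variance of
$k\int f\,d\mu_E$, which they place between constant multiples of
$\log\ell$ and $\log^2\ell$. The operators in Proposition
\ref{P:example} also have very large norm, so they do not decide
whether $\E d_1(\mu_E,\mu)\lesssim\rho(T)/\sqrt n$ for every $T$.

\end{document}
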